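# Memory Limits of Reweighting Duplicated Data in One-Pass Multi-Domain Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Training corpora come from many domains and contain repeated examples. Salmani et al. (2025) showed that, for independent examples, loss weights learned during training asymptotically match generalized least squares. They also suggested that adaptive weights could do the work of deduplication. We study how far this can go in one-pass linear regression with $d$ isotropic covariates, a parameter in the unit ball, and exact duplicates.

Suppose domain $i$ is randomly shuffled, has at least $n_i$ distinct examples, and has noise variance $\sigma_i^2\ge1$, with $n_i$ and $\sigma_i$ known. For a memory of $M$ bits, let
$$N(M)=\sum_i \min\{n_i,\sqrt{n_iM}\}/\sigma_i^2 .$$
A weighting rule based on an ideal hash has risk $O(d/N(M))$ once $M$ is large enough to hold the model. Our main result is a lower bound for every $M$-bit learner, including those that sample domains adaptively. It holds when domain $i$ has just $2n_i$ records. For sign covariates and Laplace noise, the bounds match up to a factor $O(\sqrt L)$, where $L$ is the number of dyadic noise scales. For Gaussian data they match up to one further logarithm. Thus, in the worst case, a large domain is worth about the geometric mean of its number of distinct examples and the learner's memory.

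## 1 Introduction

Large models are trained on mixtures of domains that differ in size, noise and redundancy. Salmani et al. (2025) separate two ways of responding to these differences: *loss weights* scale each domain's loss, and *sampling weights* set how often it is visited. Their One-shot FGLS algorithm learns loss weights within one training run. For independent examples in linear regression, its risk divided by that of generalized least squares (GLS) tends to one.

They propose two extensions. One is to use their variance-aware (VA) sampling in place of manual deduplication. The other is to extend learned loss weights to dependent samples. Exact duplicates are the simplest test of both, and there are two ways to handle them:

1. **Deduplication** remembers which examples have appeared. It restores independence, but its memory grows with the corpus.
2. **Reweighting** adjusts the influence of incoming data using running statistics. Its memory is comparable to that of the model.

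We ask how much of the benefit of the first approach the second can recover. To cover all weighting rules at once, we restrict only the memory, to $M$ bits, and the number of passes, to one. In the isotropic regression models of Section 2, we prove the following.

- A filter that extracts about $\sqrt{n_iM}$ distinct examples from each large domain, followed by inverse-variance weighted SGD, has risk $O(d/N(M))$. It uses an ideal hash and needs $M\ge 18d\log_2T$, where $T$ is the number of records.
- When domain $i$ has $2n_i$ records and $M\ge\log_2T$, no learner improves on this order by more than a factor $\sqrt L$ in the Laplace model, or $\sqrt L\ln T$ in the Gaussian model. The constants do not depend on the dimension or the number of domains.
- For one domain with unit Laplace noise and $18d\log_2(2n)\le M\le n$, the minimax risk on $2n$ records is of exact order $d/\sqrt{nM}$. Deduplication achieves order $d/n$.

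In summary, the guarantee of One-shot FGLS does not extend to duplicated data in one pass with small memory. In fixed dimension and with polylogarithmic memory, the best worst-case rate falls from $1/n$ to $1/\sqrt n$, up to logarithms.

**Related Work.** Inverse-variance weighting goes back to Aitken (1935). Lee et al. (2022) showed that deduplication improves language models. Hernandez et al. (2022) and Chudnovsky et al. (2026) study the damage done by a repeated pool inside otherwise unique data, which is also the shape of our hard instance. Kazdan et al. (2026) relate the effective sample size of an averaged gradient to a collision probability. Our question is how well an arbitrary learner with limited memory can undo such damage.

Our filter combines hash tables of bits (Bloom, 1970) with hash-based sampling of distinct items (Gibbons, 2001). A distinct sample held in memory has $O(M)$ items. We use the random order to refill the table many times. Space lower bounds for counting distinct elements are known in worst-case and random order (Indyk and Woodruff, 2003; Chakrabarti et al., 2008).

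The closest lower bounds are sample–memory tradeoffs for collision probability (Crouch et al., 2016), uniformity testing (Diakonikolas et al., 2019), and distinguishing sampling with and without replacement (Dinur, 2020). In our hard instance, repeats may be easy to detect. What must be bounded is how accurately their contribution can be removed. We borrow two ideas. The first, used by Diakonikolas et al., is that a small state reveals little about which items have been seen. The second is the correlation bound of Hadar et al. (2019), together with their use of common randomness. Our Lemma A.4 is a local, two-message version of that bound. The new step is Lemma A.5, which compares a learner's dependence on repeated and unique examples. We know of no earlier minimax risk–memory tradeoff for regression on duplicated data.

## 2 Problem Setup

This section describes the data, the duplication and the learner. Throughout, $c,C>0$ denote absolute constants.

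**Domains.** There are $K$ domains sharing an unknown $\theta\in\mathbb R^d$ with $\|\theta\|\le1$. An *example* from domain $i$ is a triple $(x,y,u)$ with
$$y=\theta^\top x+\sigma_i\epsilon ,$$
where $\sigma_i\ge1$ and $x,\epsilon,u$ are independent. The *tag* $u$ is uniform on $[0,1]$ and models an ideal hash of the content. We consider two models.

- **Laplace model:** $x$ is uniform on $\{\pm1\}^d$, and $\epsilon$ is Laplace with variance one.
- **Gaussian model:** $x\sim\mathcal N(0,I_d)$ and $\epsilon\sim\mathcal N(0,1)$.

In both, $\|\hat\theta-\theta\|^2$ is the excess squared loss on every domain. Let $L$ be the number of distinct values of $\lfloor\log_2\sigma_i\rfloor$. It is bounded when the noise levels have bounded ratio.

**Duplicated Corpora.** Domain $i$ consists of $T_i$ *records*, and $T=\sum_iT_i\ge2$. Its *duplication pattern* is a list of at least $n_i\ge1$ positive integers with sum $T_i$. The pattern is fixed before the data are drawn. Each entry receives an independent example, which is copied that many times, tag included. The records of each domain are then shuffled uniformly and independently. The learner knows $n_i,T_i,\sigma_i$, but not the patterns.

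**Learners with Bounded Memory.** An *$M$-bit learner* has at most $2^M$ states and a read-only random seed, which does not count as memory. Given the seed, each state either halts with an output $\hat\theta$ or names a domain. In the latter case, the learner reads that domain's next record. Its new state is any measurable function of the old state and the record. On every input it reads at most $T_i$ records of domain $i$.

This allows adaptive sampling, per-example weights, robust losses, sketches and any optimizer. We study
$$R(M)=\inf_{M\text{-bit learners}}\ \sup_{\theta,\ \text{patterns}}\mathbb E\|\hat\theta-\theta\|^2,
\qquad
N(M)=\sum_{i=1}^K\frac{\min\{n_i,\sqrt{n_iM}\}}{\sigma_i^2}.$$
Deduplication followed by inverse-variance weighting corresponds to $N(\infty)=\sum_i n_i/\sigma_i^2$.

## 3 Weights for Duplicated Data

We first look at a case where domain weights suffice, and then turn to arbitrary patterns.

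### 3.1 Understanding Uniform Duplication

Suppose every example of domain $i$ occurs exactly $r_i$ times. Giving each record the loss weight $1/(r_i\sigma_i^2)$ then reproduces GLS on the distinct examples.

However, this repetition leaves the domain's empirical distribution unchanged. It therefore changes neither the mean loss, nor the loss variance, nor the gradient variance. These are the statistics used by the three rules of Salmani et al. (2025): One-shot FGLS, ERMA and VA. Learning $r_i$ requires some other statistic.

### 3.2 Beyond Uniform Duplication

When multiplicities vary within a domain, the weights must depend on the example. Algorithm 1 cuts each domain into segments and uses the tag to make each example eligible in only one of them. It then has to remember only the eligible examples of the current segment.

> **Algorithm 1: Filtered Weighted SGD**
>
> Set $m=\lfloor M/2\rfloor$, $\vartheta=0$ and $A=6d$. For $i=1,\dots,K$:
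>
> 1. Set $B_i=\lceil\sqrt{n_i/m}\,\rceil$ and $w_i=\lfloor T/\sigma_i^2\rfloor/T$.
> 2. Using the seed, cut the domain into $B_i$ consecutive segments with $\mathrm{Multinomial}(T_i;1/B_i,\dots,1/B_i)$ lengths. Clear a table of $m$ bits at the start of each segment.
> 3. For each record $(x,y,u)$, convert $u$ by a fixed map into a uniform pair $(\beta,s)\in[B_i]\times[m]$. *Accept* the record if $\beta$ is the current segment and bit $s$ is clear.
> 4. On acceptance, set bit $s$ and update
> $$A\leftarrow A+w_i,\qquad \vartheta\leftarrow\vartheta-\frac{2w_i}{A}(\vartheta^\top x-y)x .$$
> Project $\vartheta$ onto the unit ball, and round its coordinates toward zero to multiples of $T^{-2}$.
>
> Output $\vartheta$.

**Theorem 3.1 (Informal).** *In both models, if $M\ge18d\log_2T$, Algorithm 1 uses $M$ bits and has risk $O\big(d/(d+N(M))\big)$ for every duplication pattern.*

GLS on deduplicated data gives a domain with $n_i$ distinct examples total weight $n_i/\sigma_i^2$. When $n_i\ge M$, Algorithm 1 accepts on the order of $\sqrt{n_iM}$ examples, each with weight about $1/\sigma_i^2$. Large domains thus receive shares roughly proportional to $\sqrt{n_i}/\sigma_i^2$, and most of their data is discarded.

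## 4 Limits of Reweighting

Discarding so much data looks wasteful. One might hope to train on everything and then correct for the repeats. Our main result shows that this gains little in the worst case.

**Theorem 4.1 (Informal).** *If $T_i=2n_i$ for all $i$ and $M\ge\log_2T$, then*
$$R(M)\ge\frac{c\,d}{d+\sqrt L\,N(M)}$$
*in the Laplace model. In the Gaussian model, the same holds with $\sqrt L\ln T$ in place of $\sqrt L$.*

Combining the two theorems gives the following.

**Corollary 4.2.** *Let $K=1$, $\sigma_1=1$, $n_1=n$, $T=2n$ and $18d\log_2(2n)\le M\le n$. In the Laplace model,*
$$\frac{c\,d}{\sqrt{nM}}\le R(M)\le\frac{C\,d}{\sqrt{nM}} .$$
*In the Gaussian model, the same holds with the lower bound divided by $\ln(2n)$.*

In the Laplace model, then, coming within a constant factor of the deduplicated risk requires memory linear in $n$.

One-pass versions of One-shot FGLS, ERMA and VA store $O(Kd)$ numbers. Fix $K$, $d$ and the noise levels, take $n_i=n$, and use numbers with polylogarithmically many bits. Theorem 4.1 shows that these methods, and every modification with comparable memory, have worst-case risk at least $n^{-1/2}/\mathrm{polylog}(n)$. This does not contradict Salmani et al. (2025), whose guarantee assumes independent examples.

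The hard corpus fills a constant fraction of a domain with copies of a *pool* of $h$ examples. The remaining records are unique. A learner that treats all records alike inherits the pool's sampling error, of order $d/h$. Alternatively, it can watch about $M$ examples for about $h$ steps to see whether they recur. This classifies about $nM/h$ examples during the pass. The two sample sizes, $h$ and $nM/h$, meet at $h=\sqrt{nM}$. Lemma A.5 turns this intuition into a bound for every learner.

## 5 Future Work

Our lower bound concerns one pass. It does not cover many epochs over a fixed corpus, where even the unique examples recur. We also do not know whether the factor $\sqrt L$, or the logarithm in the Gaussian model, can be removed. On the algorithmic side, it would be useful to adapt to unknown $n_i$ and $\sigma_i$, and to handle near-duplicates, which do not share a tag.

## 6 Conclusion

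We studied whether sampling and loss weights can replace deduplication in one pass of isotropic linear regression. Up to the stated factors, a domain with $n$ distinct examples has worst-case effective size $\min\{n,\sqrt{nM}\}$ for an $M$-bit learner. A simple filter with inverse-variance loss weights attains this size, and the lower bound holds even with adaptive sampling.

## References

- A. C. Aitken. On least squares and linear combination of observations. *Proc. Roy. Soc. Edinburgh*, 1935.
- B. H. Bloom. Space/time trade-offs in hash coding with allowable errors. *Comm. ACM*, 1970.
- A. Chakrabarti, G. Cormode, A. McGregor. Robust lower bounds for communication and stream computation. *STOC*, 2008.
- J. Chudnovsky et al. Internal data repetition destroys language models. arXiv:2606.24998, 2026.
- M. Crouch, A. McGregor, G. Valiant, D. Woodruff. Stochastic streams: sample complexity vs. space complexity. *ESA*, 2016.
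- I. Diakonikolas, T. Gouleakis, D. Kane, S. Rao. Communication and memory efficient testing of discrete distributions. *COLT*, 2019.
- I. Dinur. On the streaming indistinguishability of a random permutation and a random function. *EUROCRYPT*, 2020.
- P. Gibbons. Distinct sampling for highly-accurate answers to distinct values queries and event reports. *VLDB*, 2001.
- R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.
- D. Hernandez et al. Scaling laws and interpretability of learning from repeated data. arXiv:2205.10487, 2022.
- P. Indyk, D. Woodruff. Tight lower bounds for the distinct elements problem. *FOCS*, 2003.
- K. Joag-Dev, F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 1983.
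- J. Kazdan et al. Scale dependent data duplication. arXiv:2603.06603, 2026.
- K. Lee et al. Deduplicating training data makes language models better. *ACL*, 2022.
- M. Salmani, P. Worah, M. Razaviyayn, V. Mirrokni. Sampling and loss weights in multi-domain training. arXiv:2511.06913, 2025.

## A Proofs

### A.1 Proof of Theorem 3.1

We first count the examples that pass the filter.

**Lemma A.1.** *Let $M\ge2$. Algorithm 1 accepts no example twice. The number accepted from domain $i$ is at least a random variable $O_i$, where the $O_i$ are independent and*
$$\mathbb EO_i\ge\tfrac18\min\{n_i,\sqrt{n_iM}\},\qquad \operatorname{Var}O_i\le\mathbb EO_i .$$

*Proof.* All copies of an example share $(\beta,s)$, and at most one record is accepted for each pair. This proves the first claim.

Drop the index $i$. Before shuffling, mark one copy of each of $n$ distinct examples. A uniform shuffle cut at multinomial lengths places the records in independent uniform segments. Say that a marked record *hits* $(\beta,s)$ if its tag gives that pair and it lies in segment $\beta$. Let $O$ count the pairs that are hit. Each such pair produces an acceptance.

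The marked records act independently. Each hits at most one pair, and hits any given pair with probability $r=1/(B^2m)\le1/n$. Hence
$$\mathbb EO=Bm\big(1-(1-r)^n\big)\ge \frac{Bm\,nr}{2}=\frac n{2B}.$$
Now use $B\le2\max\{1,\sqrt{n/m}\}$ and $m\ge M/4$. The hit indicators have nonpositive covariances because $(1-2r)^n\le(1-r)^{2n}$. This gives the variance bound. ∎

**Theorem A.2 (Formal).** *In either model, let $T_i\ge n_i$ and $M\ge18d\log_2T$. Then Algorithm 1 is an $M$-bit learner, and $R(M)\le Cd/(d+N(M))$.*

*Proof.* The state consists of the table, $\vartheta$, $A$ and the position. The number of states is at most
$$2^m(2T^2+1)^d(T^2+1)(T+1)\le2^mT^{9d}\le2^M .$$

Condition on the tags, shuffles and seed. These determine which records are accepted. By Lemma A.1, the accepted pairs $(x,y)$ are then independent draws from their domains.

Let $e_t$ be the mean squared error after $t$ acceptances. Suppose the next one raises $A$ to $A'=A+w_i$. Its step size is $\eta=2w_i/A'\le1/(3d)$. Both models satisfy $\mathbb E[xx^\top]=I$ and $\mathbb E[\|x\|^2xx^\top]\preceq3dI$. Projection does not increase the error, and rounding adds at most $4\sqrt d/T^2$ to its square. Since $w_i\sigma_i^2\le1$,
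$$e_{t+1}\le(1-\eta)e_t+\frac{4dw_i}{A'^2}+\frac{4\sqrt d}{T^2}.$$
We have $e_0\le1$ and
$$(1-\eta)\frac{6d}A=\frac{6d}{A'}-\frac{6dw_i}{AA'} .$$
By induction, $e_t\le6d/A+4t\sqrt d/T^2$, where $A$ is the current value.

Let $W=\sum_iO_i/\sigma_i^2$. Rounding the weights loses at most $1$ in total, so the final $A$ is at least $5d+W$. Lemma A.1 gives $\mathbb EW\ge N(M)/8$ and $\operatorname{Var}W\le\mathbb EW$. By Chebyshev's inequality, $\Pr(W<N(M)/16)\le32/N(M)$. Since $N(M)\le T$, the risk is at most $Cd/N(M)$. It is also at most $4$, which completes the proof. ∎

### A.2 Proof of Theorem 4.1

We begin with two facts about short messages. Call a random vector $A$ *$v$-subgaussian* if $\mathbb Ee^{\langle\lambda,A\rangle}\le e^{v\|\lambda\|^2/2}$ for all $\lambda$. The first lemma is a standard maximal inequality.

**Lemma A.3.** *Let $A^1,\dots,A^k$ be $v$-subgaussian, and let $A$ always equal one of them. Let $W$ take at most $k'$ values. Whatever the dependence among these variables,*
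$$\mathbb E\|\mathbb E[A\mid W]\|^2\le2v\ln(kk').$$

*Proof.* Put $\mu_w=\mathbb E[A\mid W=w]$. By Jensen's inequality,
$$\frac{\mathbb E\|\mu_W\|^2}{2v}
=\mathbb E\Big[\frac{\langle\mu_W,A\rangle}v-\frac{\|\mu_W\|^2}{2v}\Big]
\le\ln\sum_{w,l}\mathbb E\exp\Big(\frac{\langle\mu_w,A^l\rangle}v-\frac{\|\mu_w\|^2}{2v}\Big)
\le\ln(kk').\qquad∎$$

**Lemma A.4** (cf. Hadar et al., 2019). *Let $a,e$ be uniform sign vectors, and let $S,S'$ each take at most $2^M$ values. Suppose $e$ is independent of $(a,S)$, and $S'=\Phi(S,e)$ for some function $\Phi$. If $|\gamma_j|\le1$ for all $j$, then*
$$\mathbb E\Big(\mathbb E\Big[\sum_j\gamma_ja_je_j\ \Big|\ a,S,S'\Big]\Big)^2\le8M\ln2 .$$

*Proof.* Put $\mu_s=\mathbb E[e\mid\Phi(s,e)]$, $D=\operatorname{diag}(\gamma)$ and $H_s=D\,\mathbb E[\mu_s\mu_s^\top]D$. The conditional expectation equals $a^\top D\mu_S$, and its mean square is $\mathbb E[a^\top H_Sa]$.

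Jensen's inequality gives $0\preceq H_s\preceq I$, and Lemma A.3 gives $\operatorname{tr}H_s\le2M\ln2$. For a standard Gaussian vector $G$ independent of $a$,
$$\mathbb Ee^{a^\top H_sa/4}=\mathbb Ee^{\langle a,(H_s/2)^{1/2}G\rangle}\le\mathbb Ee^{G^\top H_sG/4}=\det(I-H_s/2)^{-1/2}\le e^{\operatorname{tr}H_s/2}\le2^M .$$
Therefore $\mathbb E\max_sa^\top H_sa\le4\ln(2^M\cdot2^M)$. ∎

Next we introduce the **pool model**. Domain $i$ has an example distribution $P_i$ and a pool of $h_i\ge0$ independent examples $Z_j\sim P_i$. These are indexed by $j\in\mathcal H_i$, where the sets $\mathcal H_i$ are disjoint. Write $Z$ for all the pools together. Fix masses
$$p_j\in\Big[\frac1{8h_i},\frac1{4h_i}\Big]\quad(j\in\mathcal H_i),\qquad \bar p_i=1-\sum_{j\in\mathcal H_i}p_j\ge\frac34 .$$
Given $Z$, all records are independent, and the records $X_{i,1},\dots,X_{i,T_i}$ of domain $i$ have law
$$\bar p_iP_i+\sum_{j\in\mathcal H_i}p_j\delta_{Z_j}.$$
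A record drawn from the first component is called *fresh*.

Fix a deterministic $M$-bit learner and a real function $f$ of its final state. Write $\|f\|_2^2=\mathbb Ef^2$ and $P_ig=\int g\,dP_i$. Let $f^{i,r\leftarrow z}$ be the value of $f$ when $X_{i,r}$ is replaced by $z$. Define the *influence*
$$g_i(z)=\sum_{r=1}^{T_i}\mathbb E[f^{i,r\leftarrow z}\mid Z],$$
and, when $h_i\ge1$,
$$\Gamma_i(\psi)=P_i(\psi g_i)-\frac1{h_i}\sum_{j\in\mathcal H_i}\psi(Z_j)\big(g_i(Z_j)-P_ig_i\big).\tag{1}$$
The first term measures how $f$ responds to fresh examples, and the second how it responds to repeated ones. The next lemma says that they must be close.

**Lemma A.5.** *Let $M\ge\log_2T$, and let $\mathcal I$ be a set of domains with nonempty pools. If $P_i\psi_i=0$ and $|\psi_i|\le1$ for $i\in\mathcal I$, then*
$$\Big|\sum_{i\in\mathcal I}\mathbb E\,\Gamma_i(\psi_i)\Big|\le C\|f\|_2\sqrt{M\Big(1+\sum_{i\in\mathcal I}\frac{T_i}{h_i}\Big)} .$$

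*Proof.* Sums over $j$ run over the pools of $\mathcal I$.

**Step 1: hidden signs.** Append to each example $z$ of a domain $i\in\mathcal I$ a sign $\xi$ with conditional mean $\psi_i(z)$. The learner ignores it, so $g_i$ is unchanged and $\mathbb E\Gamma_i(\psi_i)=\mathbb E\Gamma_i(\xi)$. The sign is unbiased, so the law of an example given $\xi=\pm1$ is $P_i^{\pm}=(1\pm\xi)P_i$. Writing $\xi_j$ for the sign of $Z_j$, we get
$$\Gamma_i(\xi)=\frac1{h_i}\sum_{j\in\mathcal H_i}\xi_j\big(P_i^{\xi_j}g_i-g_i(Z_j)\big).$$

Generate each record of domain $i\in\mathcal I$ from a hidden label $J$ and an independent uniform sign $\chi$. The label equals $j\in\mathcal H_i$ with probability $q_j=2p_j$, and equals $0$ otherwise.

- If $J=j$ and $\chi=-1$, the record is $Z_j$.
- If $J=j$ and $\chi=+1$, it is a new draw from $P_i^{\xi_j}$.
- If $J=0$, it is drawn from the normalization of $\bar p_iP_i-\sum_{j\in\mathcal H_i}p_jP_i^{\xi_j}$.

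The last measure is nonnegative, because $P_i^\pm\le2P_i$ and $\sum_{j\in\mathcal H_i}p_j\le1/4$. It depends on $Z$ only through the signs $\xi_j$. The resulting record has the required law. Records of domains outside $\mathcal I$ have $J=0$ and keep their original law.

Set $\alpha_0=0$ and $\alpha_j=\xi_j/(h_ip_j)$ for $j\in\mathcal H_i$, so that $|\alpha_j|\le8$. Conditioning on the hidden variables of one record at a time gives
$$\sum_{i\in\mathcal I}\mathbb E\Gamma_i(\xi)=\mathbb E[f\Lambda],\qquad\Lambda=\sum_{\text{records read}}\chi\,\alpha_J .\tag{2}$$
Unread records contribute nothing, since their signs are independent of the run.

**Step 2: blocks.** Cut the run into blocks. A block ends when the learner halts, or when it has read $h_i$ records of some domain $i\in\mathcal I$ within that block. There are at most $B=1+\sum_{i\in\mathcal I}\lfloor T_i/h_i\rfloor$ blocks. Add empty blocks to make exactly $B$.

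We may give each block its own *tapes* of records and hidden variables, independent given $Z$. Domain $i$ has a tape of length $h_i$ if $i\in\mathcal I$, and of length $T_i$ otherwise. Unread entries are discarded when the block ends. This does not change the law of the run.

On one tape of a domain $i\in\mathcal I$, let $(J_\ell,\chi_\ell)$ be the hidden variables of entry $\ell$. For $j\in\mathcal H_i$, put $U_{j,0}=1$, $V_{j,0}=0$ and
$$U_{j,\ell}=U_{j,\ell-1}\frac{\mathbf 1\{J_\ell\ne j\}}{1-q_j},\qquad
V_{j,\ell}=V_{j,\ell-1}\frac{\mathbf 1\{J_\ell\ne j\}}{1-q_j}+U_{j,\ell-1}\chi_\ell\mathbf 1\{J_\ell=j\}.$$
Both are martingales in $\ell$. Explicitly:

- $U_{j,\ell}=(1-q_j)^{-\ell}$ if $j$ has not occurred, and is zero otherwise.
- $V_{j,\ell}=(1-q_j)^{-(\ell-1)}\chi_s$ if $j$ has occurred exactly once, at entry $s$, and is zero otherwise.

Since $\ell q_j\le1/2$, both are at most $2$ in absolute value. The recursion gives
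$$\chi_\ell\mathbf 1\{J_\ell=j\}=(V_{j,\ell}-V_{j,\ell-1})+(1-U_{j,\ell-1})\chi_\ell\mathbf 1\{J_\ell=j\}+V_{j,\ell-1}\frac{\mathbf 1\{J_\ell=j\}-q_j}{1-q_j}.$$
Multiply by $\alpha_j$, and sum over $j$ and over the entries read. The three terms give $\Lambda=\Lambda_1+\Lambda_2+\Lambda_3$.

**Step 3: bounding $\Lambda_2$ and $\Lambda_3$.** Each is a sum of terms $\langle A_{i,r},D_{i,r}\rangle$, one for the $r$-th record read from domain $i\in\mathcal I$. If that record is entry $\ell$ of its tape, the coordinates $j\in\mathcal H_i$ are as follows.

| | $A_{i,r}$ | $D_{i,r}$ |
|---|---|---|
| $\Lambda_2$ | $1-U_{j,\ell-1}$ | $\alpha_j\chi_\ell\mathbf 1\{J_\ell=j\}$ |
| $\Lambda_3$ | $V_{j,\ell-1}$ | $\alpha_j(\mathbf 1\{J_\ell=j\}-q_j)/(1-q_j)$ |

The vector $A_{i,r}$ is determined before the record is read. Note that $q_j\alpha_j^2\le16/h_i$ and $q_j\le1/2$. Hence, given $Z$ and the past, $\langle\lambda,D_{i,r}\rangle$ has mean zero and variance at most $64\|\lambda\|^2/h_i$.

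Let $W_{i,r}$ be the state in which the record is read. If there is no such record, set $W_{i,r}=\perp$ and $A_{i,r}=D_{i,r}=0$. Given $Z$, the run is a time-homogeneous Markov chain. By the strong Markov property, $(D_{i,r},f)$ is independent of $A_{i,r}$ given $(Z,W_{i,r})$. Therefore
$$\mathbb E[f\langle A_{i,r},D_{i,r}\rangle]=\mathbb E[f\langle\bar A_{i,r},D_{i,r}\rangle],\qquad\bar A_{i,r}=\mathbb E[A_{i,r}\mid Z,W_{i,r}].$$
In reading order, the terms $\langle\bar A_{i,r},D_{i,r}\rangle$ are martingale differences. So, for $k=2,3$,
$$|\mathbb E[f\Lambda_k]|\le\|f\|_2\Big(\sum_{i\in\mathcal I}\sum_{r\le T_i}\frac{64}{h_i}\mathbb E\|\bar A_{i,r}\|^2\Big)^{1/2}.\tag{3}$$

For a fixed tape and a fixed $\ell$, the vectors $(V_{j,\ell})_j$ and $(1-U_{j,\ell})_j$ are independent of $Z$. We claim that both are $4$-subgaussian.

For the first, condition on the labels. Its nonzero coordinates are then independent signs multiplied by numbers of size at most $2$.

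For the second, we use negative association of multinomial counts $(N_j)$ (Joag-Dev and Proschan, 1983). It gives $\mathbb E\prod_j\phi_j(N_j)\le\prod_j\mathbb E\phi_j(N_j)$ for nonnegative $\phi_j$ that are all nondecreasing or all nonincreasing. Separate the positive and negative $\lambda_j$ by Cauchy–Schwarz, apply this inequality, and then use Hoeffding's lemma:
$$\mathbb Ee^{\sum_j\lambda_j(1-U_{j,\ell})}\le\prod_j\big(\mathbb Ee^{2\lambda_j(1-U_{j,\ell})}\big)^{1/2}\le e^{\|\lambda\|^2}.$$

Now $A_{i,r}$ always equals one of at most $T^2$ such vectors, indexed by block and position. Position $0$ gives the zero vector. Lemma A.3, applied given $Z$, yields
$$\mathbb E\|\bar A_{i,r}\|^2\le8\ln\big(T^2(2^M+1)\big)\le CM .$$
Thus (3) is at most $C\|f\|_2(M\sum_{i\in\mathcal I}T_i/h_i)^{1/2}$.

**Step 4: bounding $\Lambda_1$.** This sum telescopes on each tape. Using the full tapes of block $b$, define
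$$Y_b=\sum_{i\in\mathcal I}\sum_{j\in\mathcal H_i}\alpha_jV_{j,h_i}.$$
Given $Z$ and everything read, the unread entries keep their original law. Since $V$ is a martingale, $\mathbb E[f\Lambda_1]=\sum_b\mathbb E[fY_b]$.

Let $S_b$ be the state after block $b$, and put $\bar Y_b=\mathbb E[Y_b\mid Z,S_{b-1},S_b]$. Given $Z$ and the tapes up to block $b$, the mean of $f$ depends only on $(Z,S_b)$. Hence $\mathbb E[fY_b]=\mathbb E[f\bar Y_b]$. Given $Z$ and the tapes before block $b$, the mean of $\bar Y_b$ is $\mathbb E[Y_b\mid Z,S_{b-1}]=0$. So the $\bar Y_b$ are orthogonal, and
$$|\mathbb E[f\Lambda_1]|\le\|f\|_2\Big(\sum_{b\le B}\mathbb E\bar Y_b^2\Big)^{1/2}.\tag{4}$$

Fix $b$. Let $\mathcal J$ be the set of nonzero labels that occur exactly once on its tapes. For $j\in\mathcal J$, let $\chi^{(j)}$ be the sign of that occurrence. Draw a twin $Z_j'\sim P_i^{\xi_j}$, where $i$ is the domain of $j$, and use it as the record if $\chi^{(j)}=+1$. Draw also an independent uniform sign $a_j$, and define
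$$z_j^{a_j}=Z_j,\qquad z_j^{-a_j}=Z_j',\qquad e_j=-a_j\chi^{(j)} .$$
Thus $a_j$ says which of $z_j^+,z_j^-$ is in the pool, and $e_j$ says which is on the tape.

Let $\mathcal G$ be generated by the labels on these tapes, all the signs $\xi_j$, the pairs $(z_j^+,z_j^-)_{j\in\mathcal J}$, all pool examples outside $\mathcal J$, and all other records on these tapes. Given $\mathcal G$, the following hold.

1. The vector $a$ is uniform. Indeed, given the labels and the signs $\xi_j$, the pairs $(Z_j,Z_j')_{j\in\mathcal J}$ are independent, each is exchangeable, and they are independent of the other pool examples and records in $\mathcal G$.
2. The vector $e$ is uniform and independent of $(a,S_{b-1})$, because the same is true of $(\chi^{(j)})_{j\in\mathcal J}$.
3. The state $S_b$ is a function of $(S_{b-1},e)$, and $Z$ is a function of $a$.
4. We have $Y_b=\sum_{j\in\mathcal J}\gamma_ja_je_j$, with fixed coefficients $|\gamma_j|\le16$.

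Jensen's inequality and Lemma A.4 now give
$$\mathbb E\bar Y_b^2\le\mathbb E\big(\mathbb E[Y_b\mid\mathcal G,a,S_{b-1},S_b]\big)^2\le CM .$$
Substituting into (4) and combining with (2) and Step 3 proves the lemma. ∎

We can now prove the lower bound. The last part of the argument is the integration by parts behind the van Trees inequality (Gill and Levit, 1995).

**Theorem A.6 (Formal).** *Let $T_i=2n_i$ for all $i$, and let $M\ge\log_2T$. Put $\tau=2$ in the Laplace model and $\tau=4\ln T$ in the Gaussian model. Then*
$$R(M)\ge\frac{c\,d}{d+\tau\sqrt L\,N(M)} .$$

*Proof.* Projecting the output onto the unit ball does not increase the risk, so assume $\|\hat\theta\|\le1$. We first bound a Bayes risk in the pool model, for each fixed seed.

**The prior.** Let $M'=C_0\tau^2LM$ and $N'=N(M')$. The absolute constant $C_0\ge1$ is chosen at the end, and no constant before that point depends on it.

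Call domain $i$ *large* if $n_i>M'$. Large domains get pools of size $h_i=\lceil\sqrt{n_iM'}\,\rceil\le n_i$. The other domains are *small* and get no pool. Then
$$\sum_{i\text{ large}}\frac{h_i}{\sigma_i^2}+\sum_{i\text{ small}}\frac{T_i}{\sigma_i^2}\le2N'.\tag{5}$$

On an interval $[t_0,t_0+l]$, consider the density $(2/l)\sin^2(\pi(t-t_0)/l)$. It vanishes at both ends, and its logarithmic derivative has mean square $4\pi^2/l^2$. Draw each $\theta_k$ from this density on $[-d^{-1/2},d^{-1/2}]$, and each $p_j$ from it on $[1/(8h_i),1/(4h_i)]$, all independently. Denote the logarithmic derivatives by $\zeta_k$ and $s_j$. Thus $\mathbb E\zeta_k^2=\pi^2d$ and $\mathbb Es_j^2=256\pi^2h_i^2$.

**A derivative bound.** Fix $\theta$ and $k$. Let $\phi(\theta)=\mathbb E_\theta\hat\theta_k$ and $f=\hat\theta_k-\theta_k$, where expectations include the masses $p$. We claim that
$$|\partial_k\phi(\theta)|\le C\sqrt{N'}\,\|f\|_2 .\tag{6}$$

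The score of one example for $\theta_k$ is $\psi_i=\sqrt2\,x_k\operatorname{sign}(\epsilon)/\sigma_i$ in the Laplace model, and $\psi_i=x_k\epsilon/\sigma_i$ in the Gaussian model. It is symmetric, with second moment at most $2/\sigma_i^2$. In both models the density is continuously differentiable in $\theta$ as an element of $L^1$.

Condition on the mixture component of each record, whose law does not depend on $\theta$. The pool examples and fresh records are then independent, so
$$\partial_k\phi=\mathbb E\Big[f\sum_i\Big(\sum_{j\in\mathcal H_i}\psi_i(Z_j)+\sum_{r\text{ fresh}}\psi_i(X_{i,r})\Big)\Big].\tag{7}$$

Let $\tilde\psi_i=\psi_i\mathbf 1\{|\psi_i|\le\tau/\sigma_i\}$, which is centered by symmetry. In the Laplace model, $\tilde\psi_i=\psi_i$. In the Gaussian model, $\mathbb Ee^{|x_k\epsilon|/2}\le2$, and hence
$$P_i(\psi_i-\tilde\psi_i)^2\le Ce^{-\tau/4}/\sigma_i^2=C/(T\sigma_i^2).$$

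Collect from (7) the pool terms, the terms of the small domains, and the tails $\psi_i-\tilde\psi_i$ of the fresh terms of large domains. These are conditionally independent and centered, with total variance at most $CN'$ by (5). They therefore contribute at most $C\sqrt{N'}\|f\|_2$.

What remains is $\sum_{i\text{ large}}\mathbb E[\bar p_iP_i(\tilde\psi_ig_i)]$, with $g_i$ defined given $p$. The function $F=\mathbb E[f\mid p,Z]$ is a polynomial in $p$, and $\partial F/\partial p_j=g_i(Z_j)-P_ig_i$ for $j\in\mathcal H_i$. By (1), the remainder equals
$$\sum_{i\text{ large}}\mathbb E\,\Gamma_i(\bar p_i\tilde\psi_i)+\sum_{i\text{ large}}\frac1{h_i}\sum_{j\in\mathcal H_i}\mathbb E\Big[\tilde\psi_i(Z_j)\,\bar p_i\frac{\partial F}{\partial p_j}\Big].\tag{8}$$

For the first sum in (8), group the large domains by $\lfloor\log_2\sigma_i\rfloor$. Apply Lemma A.5 to each group $\mathcal I$, given $p$ and after rescaling. Since $T_i/h_i\ge1$ and $\tau^2MT_i/h_i\le2\sqrt{n_iM'}/L$, the group contributes at most
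$$C\|f\|_2\Big(\sum_{i\in\mathcal I}\frac{\tau^2MT_i}{h_i\sigma_i^2}\Big)^{1/2}\le C\|f\|_2\Big(\frac1L\sum_{i\in\mathcal I}\frac{\sqrt{n_iM'}}{\sigma_i^2}\Big)^{1/2}.$$
There are at most $L$ groups. By Cauchy–Schwarz, their total is at most $C\sqrt{N'}\|f\|_2$.

For the second sum in (8), integrate by parts in each $p_j$, using $\partial\bar p_i/\partial p_j=-1$. The sum becomes
$$\mathbb E\Big[F\sum_{i\text{ large}}\frac1{h_i}\sum_{j\in\mathcal H_i}\tilde\psi_i(Z_j)(1-\bar p_is_j)\Big].$$
Given $p$, the summands multiplying $F$ are independent and centered. Their sum has mean square at most $C\sum_{i\text{ large}}h_i/\sigma_i^2\le CN'$. Since $\|F\|_2\le\|f\|_2$, this proves (6).

**The Bayes risk.** Now average over $\theta$ as well, and let $R_k=\mathbb E(\hat\theta_k-\theta_k)^2$. Integration by parts in $\theta_k$, followed by (6), gives
$$1=\mathbb E[\partial_k\phi]+\mathbb E[(\phi-\theta_k)\zeta_k]\le\big(C\sqrt{N'}+\pi\sqrt d\big)\sqrt{R_k}.$$
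Sum over $k$ and average over the seed. The Bayes risk in the pool model is then at least $c_1d/(d+N')$, for an absolute constant $c_1>0$.

**Return to shuffled corpora.** Condition on $p$ and on the number of copies of each pool example among the $T_i$ records of its domain. These variables are independent of $\theta$ and of the examples. Each domain is then a uniformly shuffled corpus as in Section 2. Its pattern consists of the nonzero copy counts, together with a $1$ for each fresh record.

The pattern is admissible if at least $n_i$ records are fresh. This always holds in a small domain. In a large domain, $\bar p_i\ge3/4$, so Hoeffding's inequality bounds the failure probability by $e^{-n_i/4}\le e^{-M'/4}$. The loss is at most $4$, and therefore
$$R(M)\ge\frac{c_1d}{d+N'}-4Te^{-M'/4}.$$
The first term is at least $c_1/(1+T)$, while $M'\ge C_0\log_2T$ and $T\ge2$. For a large enough absolute $C_0$, the second term is at most half of the first. Finally,
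$$N'\le\sqrt{M'/M}\,N(M)=\tau\sqrt{C_0L}\,N(M),$$
which gives the stated bound. ∎
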